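# Two-level Markov chain Monte Carlo without likelihood scaling: logarithmically many PDE solves for high-resolution observations on strained free edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inference of the Young's modulus of a 2D clamped beam from $N$ edge displacements, with independent Gaussian noise of level $\sigma\le1$ and the unscaled likelihood. The log-modulus is an analytic transformation, with positive derivative, of a Matérn field of smoothness $\nu>2$. This includes log-normal and Gamma fields. The sensors are equispaced on unloaded edge segments where the axial strain is nonzero and of known sign. We construct a derivative-free two-level Markov chain Monte Carlo (MCMC) method that needs no warm start and whose number of steps is independent of $N$ and $\sigma$. For large $N$, it reaches total variation error $\varepsilon$ with $C_\varepsilon\log(N/\sigma)$ exact PDE solves and polynomially many other operations. The error is averaged over the noise and over ground truths from the prior that satisfy the strain condition. The constant $C_\varepsilon$ is not explicit.

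## 1. Introduction

Consider the recovery of an infinite-dimensional parameter $\theta$ from data
$$
y=\mathcal F(\theta)+\sigma\eta ,
$$
where $\mathcal F$ evaluates a PDE solution at $N$ sensors and $\eta$ is standard normal. In structural mechanics, $\theta$ describes a stiffness field, and optical measurements make $N$ very large. Given a prior $\mu$, Bayes' rule defines the posterior
$$
\Pi^y(d\theta)\propto \exp\Big(-\frac{|y-\mathcal F(\theta)|^2}{2\sigma^2}\Big)\mu(d\theta). \tag{1.1}
$$

MCMC methods for (1.1) can be made robust to the dimension of $\theta$ [3], and multilevel methods reduce the cost of resolving the PDE [2]. These results keep the likelihood fixed. When $N$ grows, the posterior concentrates, and in some models a cold start leads to exponential running times [4].

Vanmechelen, Lombaert and Samaey [1] adapted multilevel MCMC to densely observed edge displacements of a clamped beam. They divide the misfit by the number of observations. On the finest level this gives (1.1) with $\sigma^2$ replaced by $N\sigma^2$, so their target does not concentrate as sensors are added. This leaves open the cost of sampling (1.1) itself.

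Polynomial bounds in $N$ are known for the Schrödinger and Darcy problems with interior data [5, 6]. They use stability estimates to confine the posterior near the ground truth, where it is log-concave. Edge data from one load case are functions of one variable and cannot be expected to determine a field of two. Indeed, the experiments in [1] show very different fields with similar likelihoods. Methods that are robust to small noise [7, 8] have been studied in fixed finite dimension. We know of no earlier polynomial bound for the setting considered here.

Our main contribution is Theorem 4.5. It shows that (1.1) can be sampled from a cold start with **a number of MCMC steps independent of $N$ and $\sigma$, and $O(\log(N/\sigma))$ PDE solves in total**. All other work is polynomial in $N/\sigma$. No identifiability, stability or log-concavity is assumed, and the prior is neither truncated nor rescaled.

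The coarse level of our method is an explicit ordinary differential equation along the edge, driven by a Gaussian process. It uses all the data and no PDE solves. We prove that the discrepancy between this equation and the elasticity problem can be absorbed in a nonlinear shift of the prior, whose density stays bounded in probability as the resolution grows.

The theorem has the following restrictions.

- The prior is an analytically transformed Matérn field with $\nu>2$. The Gamma field of [1] is allowed, with or without its regularising term.
- The sensors avoid the clamps, the loaded part of the edge and the zeros of the axial strain. The complete sensor layout of [1] is therefore not covered.
- The error is averaged over data from the model, and $N$ must exceed a threshold depending on $\varepsilon$.
- Solves and prior draws are treated as exact, and the dependence on $\varepsilon$ is not quantified.

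Section 2 describes the model. Section 3 presents the algorithm and relates it to earlier methods. Section 4 contains the proofs.

## 2. Model setup

This section introduces the forward problem, the observations and the prior.

### 2.1 Forward problem

Let $D=(0,l_1)\times(0,l_2)$. Write $E(u)=\frac12(\nabla u+\nabla u^T)$ and
$$
S(u)=2\tilde\mu E(u)+\tilde\lambda\,(\nabla\cdot u)I,\qquad Lu=\nabla\cdot S(u),
$$
with constants $\tilde\mu>0$ and $\tilde\lambda>-\tilde\mu$. For a Young's modulus $a$, the displacement $u\in H^1(D)^2$ solves
$$
-\nabla\cdot(aS(u))=f . \tag{2.1}
$$
The vertical sides are clamped, a fixed $L^2$ traction acts on the horizontal edges, and $f\in C^\infty(\overline D)^2$.

On the horizontal edges, a prime denotes $\partial_1$. We call $\gamma=u_1'$ the axial strain and $\omega=u_2'$ the slope. Where the traction vanishes, $S_{12}=S_{22}=0$, so $S_{11}$ is a fixed positive multiple of $\gamma$. Absorbing this factor into $a$, we have
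$$
S(u)=\gamma\,\mathbf e_1\otimes\mathbf e_1\quad\text{on unloaded parts of the edges.} \tag{2.2}
$$

### 2.2 High-resolution observations

**A1.** The observed set $J$ is a union of $r$ disjoint closed segments of the open horizontal edges, called windows. The traction vanishes near $J$. Both components of $u$ are observed at $N$ points equispaced in $J$, with independent $\mathcal N(0,\sigma^2)$ errors and $0<\sigma\le1$.

We write $n=N/\sigma$. A sign $\varsigma=\pm1$ is prescribed on each window, and the *strain condition* is
$$
\varsigma\gamma>0\quad\text{on }J. \tag{2.3}
$$
Thus each window is entirely in tension or entirely in compression. This is a condition on the noise-free data, and we do not impose it on the prior.

### 2.3 Random field representation

**A2.** The field $g$ is a centred Matérn field on $\mathbb R^2$ with $\nu>2$. Its spectral density at $(k,k')$ is proportional to $(\langle k\rangle^2+k'^2)^{-\nu-1}$, where $\langle k\rangle=(\varkappa^2+k^2)^{1/2}$ and $\varkappa>0$.

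**A3.** The modulus is $a=\exp\psi(g)$, where $\psi:\mathbb R\to\mathbb R$ is real analytic and $\psi'>0$.

Fix a noninteger $s$ with $\max(2,\nu-\frac12)<s<\nu$. Let $v^{ij}$ solve the constant-coefficient problem
$$
Lv^{ij}=-\partial_jg\,\mathbf e_i
$$
with clamped sides and traction-free horizontal edges, and put $v=v^{11}$.

We append two auxiliary variables to $g$. The first is an $\mathbb R^3$-valued Gaussian process $z$ on $J$, constructed in Lemma 4.1. It is stationary on each edge and differs from $(g,v')$ by a smoother function. The second is an independent standard normal vector $c\in\mathbb R^{2r}$. The parameter is $\theta=(g,z,c)$, with norm
$$
\|\theta\|=\|g\|_{C^s(\overline D)}+\|z-(g,v')\|_{C^{s+1}(J)}+|c| .
$$
The likelihood $p(y|\theta)$ depends only on $g$, so the auxiliary variables do not change the posterior of $g$.

The norm is almost surely finite for slightly larger $s$ as well. Hence the law $\mu$ of $\theta$ is a Gaussian measure on a separable Banach space $\mathcal X$, which we take to be the closure of its Cameron–Martin space $H$ [17]. Elements of $H$ with smooth $g$ are dense in $\mathcal X$, and every function in $C^\infty(\overline D)$ is the $g$-component of some element of $H$. Let $\mathcal U\subset\mathcal X$ be the set where (2.3) holds.

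Put $A\theta=(z,c)$, and let $K$ be the Cameron–Martin space of its law, with norm $|\cdot|$. By Lemma 4.1,
$$
K=H^{\nu+1/2}(J)^3\times\mathbb R^{2r}
$$
with an equivalent norm. The adjoint $A^*:K\to H$ is an isometry, and $AA^*=I$.

## 3. Two-level Markov chain Monte Carlo with unscaled data

We first define the coarse model and then the moves that lift its samples to stiffness fields.

### 3.1 The coarse level

#### 3.1.1 Underlying idea

For $\theta\in\mathcal U$, define $G(\theta)=(G_0,G_1,G_2,G_c)$ by requiring on each window that $G_0=g$ and
$$
(\log|\gamma|)'=\psi'(G_0)\,G_1',\qquad \omega'=\gamma\,\psi'(G_0)\,G_2',\qquad u'=(\gamma,\omega). \tag{3.1}
$$
At the left end of the window we set $G_1=\log|\gamma|$ and $G_2=\omega$, and we store $u$ in the two corresponding entries of $G_c\in\mathbb R^{2r}$. Thus $G$ is obtained from $(g,u)|_J$ by integration. Conversely, integrating (3.1) recovers $(g,u)|_J$ from $G$. Outside $\mathcal U$ we set $G=A$.

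Lemma 4.2 will show that
$$
G=A+R,\qquad R(\theta)\in K .
$$
In the coordinates (3.1), the forward map is therefore linear up to a Cameron–Martin shift. The coarse model omits this shift.

#### 3.1.2 Discretisation

Let $h$ be the largest power of $2$ not exceeding $1/n$. List the points of $J$ with abscissa in $h\mathbb Z$ as $t_1,\dots,t_d$, from left to right, first on the lower and then on the upper edge.

Let $K_h\subset K$ be spanned by the representers of the grid values and of the $2r$ constants. Let $P_h$ map an element to its interpolant in $K_h$. On $K$, this is the orthogonal projection, and $P_h\to I$ strongly. Under $\mu$, the vector $P_hA\theta$ is standard normal in $K_h$. It is independent of $\theta-A^*P_hA\theta$, whose law we call $\mu_h$. We write $\varphi_\tau$ for the density of $\mathcal N(0,\tau^2I)$ on $K_h$.

Given $\zeta\in K_h$ with grid values $\zeta_i=(\zeta_{i,0},\zeta_{i,1},\zeta_{i,2})$, apply the Euler scheme to (3.1) on each window:
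$$
\begin{aligned}
\lambda_{i+1}&=\lambda_i+\psi'(\zeta_{i,0})(\zeta_{i+1,1}-\zeta_{i,1}),\\
\omega_{i+1}&=\omega_i+\varsigma e^{\lambda_i}\psi'(\zeta_{i,0})(\zeta_{i+1,2}-\zeta_{i,2}),\\
U_{i+1}&=U_i+h(\varsigma e^{\lambda_i},\omega_i).
\end{aligned}\tag{3.2}
$$
At the first grid point of a window, $(\lambda_i,\omega_i)=(\zeta_{i,1},\zeta_{i,2})$, and $U_i$ is given by that window's constants.

Each sensor is assigned the value $U_i$ at the nearest grid point. With the noise of A1, this defines a likelihood $p_0(y|\zeta)$ and the coarse posterior
$$
\Pi_0^y(d\zeta)\propto p_0(y|\zeta)\varphi_1(\zeta)\,d\zeta .
$$
We sample it with a bootstrap particle filter [20]. Each of $N_p$ particles starts with a draw of the constants. At step $i$ it draws $\zeta_i$ from the Gaussian law conditional on its past. The particles are then weighted by the observations assigned to $t_i$ and resampled multinomially. The output is one resampled path at step $d$.

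### 3.2 Proposal moves

A *chart* is a triple $(\Xi,\mathsf C,R_0)$ such that, for some dyadic $h_0$,

- $\Xi:K\to H\cap\ker A$ is linear and $\Xi=\Xi P_{h_0}$;
- $\mathsf C:K\to K$ is linear and $\mathsf C-I=P_{h_0}(\mathsf C-I)P_{h_0}$;
- $R_0\in K_{h_0}$.

Choose a countable norm-dense set for each of the three entries, and enumerate all resulting triples. This list does not depend on $N$, $\sigma$ or $y$. The algorithm uses its first $M$ charts, with $N$ large enough that $h\le h_0$ for each.

For a chart, put $B=A^*+\Xi$. Every parameter has coordinates
$$
w=P_hA\theta,\qquad \vartheta=\theta-Bw .
$$
Given $\vartheta$ and $\zeta$, define $\hat w(\vartheta,\zeta)$ by starting from $w'=\zeta-R_0$ and taking $4\log_2(1/h)$ steps of
$$
w'\leftarrow w'-\mathsf C\big(P_hG(\vartheta+Bw')-\zeta\big). \tag{3.3}
$$

Set $\tau=h^2$. The chart proposes $\theta=\vartheta+Bw$, where $\vartheta\sim\mu_h$ and $w\sim\mathcal N(\hat w(\vartheta,\zeta),\tau^2I)$.

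Under $\mu$, the law of $\vartheta$ given $w$ is $\mu_h$ shifted by $-\Xi w$. By the Cameron–Martin formula, the proposal therefore has $\mu$-density
$$
q(\theta|\zeta)=\frac{\varphi_\tau(w-\hat w(\vartheta,\zeta))}{\varphi_1(w)\,\kappa(\theta)},\qquad 
\kappa(\theta)=\exp\Big(-\langle\Xi w,\theta\rangle_H+\tfrac12\|\Xi w\|_H^2\Big). \tag{3.4}
$$
Here $\langle\cdot,\theta\rangle_H$ is the Paley–Wiener functional. The function $\kappa$ does not depend on $h$. Formula (3.4) is exact whether or not (3.3) converges.

Let $\bar q$ be the average of (3.4) over the $M$ charts. Define two laws of $(\theta,\zeta,y)$ and their ratio:
$$
\begin{aligned}
\mathbb P&=\varphi_\tau(\zeta-P_hG(\theta))\,p(y|\theta)\;\mu(d\theta)\,d\zeta\,dy,\\
\mathbb Q&=\varphi_1(\zeta)\,p_0(y|\zeta)\,\bar q(\theta|\zeta)\;\mu(d\theta)\,d\zeta\,dy,\qquad W=d\mathbb P/d\mathbb Q .
\end{aligned}\tag{3.5}
$$
The $\theta$-marginal of $\mathbb P(\cdot|y)$ is $\Pi^y$, and the $\zeta$-marginal of $\mathbb Q(\cdot|y)$ is $\Pi_0^y$.

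> **Algorithm 1.** For $t=0,\dots,T$:
>
> 1. Draw $\zeta'$ by a fresh run of the particle filter.
> 2. Choose one of the $M$ charts uniformly, and draw $\theta'$ from its proposal given $\zeta'$.
> 3. Move to $(\theta',\zeta')$ with probability $\min\{1,W(\theta',\zeta',y)/W(\theta,\zeta,y)\}$, where $(\theta,\zeta)$ is the current state. At $t=0$, always move.
>
> Return the final $\theta$.

With exact draws from $\Pi_0^y$ in step 1, this is an independence sampler with invariant law $\mathbb P(\cdot|y)$.

One *solve* evaluates $\mathcal F(\theta)$ and $P_hG(\theta)$, which requires one solution of (2.1) and its traces on $J$. *Other operations* are arithmetic, scalar function evaluations and random draws, prior draws, linear combinations of parameters, and evaluations of the linear functionals above. Prior covariances are regarded as given.

### 3.3 Comparison with related methods

Coarse posterior samples serve as proposals in [1, 2]. Reparametrisation to prevent degeneracy under refinement was used for diffusions in [11]. Proposals found by solving a randomised equation appear in [9], and Gaussian perturbations of an optimiser's output in [10]. In [12], identifiable nonlinear problems are reduced to linear ones, with the prior placed on the transformed unknown.

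Our proofs also use established ideas. Lemma 4.2 is a paralinearisation in the sense of Bony [14]. The cancellation in Proposition 4.6 is the one behind Ramer's theorem on nonlinear transformations of Gaussian measures [13]. The last step of Proposition 4.7 is a variant of the coverage bounds for particle filters in [21]. The new ingredients are the coordinates (3.1) for elastic edge data, their nondegeneracy, and a lifting that needs no Jacobian and is controlled uniformly in the resolution.

## 4. Convergence analysis

Subsection 4.1 studies the prior and the map $G$. Subsection 4.2 states and proves the cost bound. Assumptions A1–A3 hold throughout.

### 4.1 Structure of the edge data

We use four known results.

**B1. Schauder estimate** [15]. Let $t>2$ be noninteger. If $Z\in H^1$ solves $LZ=F$ with traction $F_\partial$ near $J$, then on a smaller neighbourhood of $J$ in $\overline D$,
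$$
\|Z\|_{C^t}\lesssim\|F\|_{C^{t-2}}+\|F_\partial\|_{C^{t-1}}+\|Z\|_{H^1}.
$$
First-order terms with complex coefficients bounded in $C^{t-2}$ may be added to $L$.

**B2. Unique continuation** (see [16]). For smooth $a>0$, a solution of $\nabla\cdot(aS(Z))=0$ on a connected open set vanishes identically if it vanishes on a nonempty open subset.

**B3. Gaussian divergence** [17]. If $w$ is a finite-dimensional standard normal vector and $F$ is a Lipschitz vector field, then
$$
\mathbb E\big(\langle w,F\rangle-\operatorname{div}F\big)^2\le\mathbb E|F|^2+\mathbb E\|DF\|_{HS}^2 .
$$

**B4. Strong Szegő theorem** [18, Chapter 6]. Let $\phi$ be real and Lipschitz on the circle, and let $D_m$ be the $m\times m$ Toeplitz determinant of $e^\phi$. Then $D_me^{-m\hat\phi_0}$ is nondecreasing and converges to $\exp\sum_{j\ge1}j|\hat\phi_j|^2$.

#### 4.1.1 Technical lemmas

**Lemma 4.1.** *There are two independent stationary $\mathbb R^3$-valued processes, one for each edge, jointly Gaussian with $g$, whose restriction $z$ to $J$ satisfies $z-(g,v')\in C^t(J)$ almost surely for all $t<\nu+2$. Each has a spectral density of the form*
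$$
\langle k\rangle^{-2\nu-1}\big(\operatorname{Re}\Sigma+i\,\chi_0(k)\operatorname{Im}\Sigma\big), \tag{4.1}
$$
*where $\Sigma$ is Hermitian positive definite and $\chi_0(k)=\max(-1,\min(k/k_0,1))$ for some $k_0>0$.*

*Proof.* Consider the lower edge and the half-plane $x_2>0$. For $k\ne0$, the decaying solutions of $LZ=0$ proportional to $e^{-ikx_1}$ form a two-dimensional space. By the energy identity, they are parametrised by their traction amplitude $\ell\in\mathbb C^2$. Their first component is
$$
Z_1=|k|^{-1}(\alpha_1+\alpha_2|k|x_2)\,e^{-|k|x_2-ikx_1}.
$$
By scaling, the linear map $\ell\mapsto(\alpha_1,\alpha_2)$ depends only on the sign of $k$. It is invertible: if $Z_1=0$, the first Lamé equation gives $(\tilde\lambda+\tilde\mu)\partial_1\partial_2Z_2=0$, so $Z=0$.

For the plane wave $g=e^{i(kx_1+k'x_2)}$, solve $LV=-\partial_1^2g\,\mathbf e_1$ with zero traction. To do so, add a decaying solution to the plane-wave solution, whose amplitude is $O(k^2/(k^2+k'^2))$. The derivatives of $V$ of order $j\ge0$ are then $O(|(k,k')|^j)$. Integration by parts against $Z$ gives
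$$
\ell\cdot V(0,0)=-(\alpha_1\pi+\alpha_2\pi^2),\qquad \pi=(1-ik'/|k|)^{-1}.
$$
The edge values of $(g,V)$ are thus $m_\pm(k'/|k|)e^{ikx_1}$ for $\pm k>0$, where $m_\pm$ is an invertible linear image of $(1,\pi,\pi^2)$.

Superpose these solutions using the spectral representation of the random field $g$. Since $\nu>2$, this gives $V\in H^2(D)^2$ almost surely. The difference $V-\partial_1v$ solves the homogeneous traction-free system near the lower windows, so it is smooth there by B1.

Now replace $m_\pm(k'/|k|)$ by $m_\pm(k'/\langle k\rangle)$. This changes the multiplier by $O(\langle k\rangle^{-2})$, uniformly in $k'$. The new edge process has spectral density $\langle k\rangle^{-2\nu-1}\Sigma_\pm$, where
$$
\Sigma_\pm\propto\int_{\mathbb R} m_\pm(t)m_\pm(t)^*(1+t^2)^{-\nu-1}dt .
$$
These matrices are positive definite because $1,\pi,\pi^2$ are linearly independent. They are complex conjugates because the process is real. Put $\Sigma=\Sigma_+$.

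Treat the upper edge by reflection. The cross-spectral density of the two edges is a similar integral with the extra factor $e^{-itl_2\langle k\rangle}$. Two integrations by parts bound it by $C\langle k\rangle^{-2\nu-3}$. For $|k|\ge k_0$ with $k_0$ large, a matrix multiplier $I+O(k^{-2})$ therefore removes it and preserves the diagonal blocks. Finally, replace the frequencies $|k|<k_0$ by independent processes with density (4.1).

The total modification has spectral density $O(\langle k\rangle^{-2\nu-5})$. By Kolmogorov's criterion, it belongs to $C^t(J)$ for every $t<\nu+2$. ∎

**Lemma 4.2.** *The set $\mathcal U$ is open, and $R=G-A$ is real analytic from $\mathcal U$ to $K$. Moreover,*
$$
\|DR(\theta)\|_{HS(H,K)}\le C\|DR(\theta)\|_{\mathcal X\to K}. \tag{4.2}
$$

*Proof.* We allow $g$ to range over a small complex $C^s$-neighbourhood of a real field. All bounds below are uniform there. By Lax–Milgram, $u\in H^1$ depends holomorphically on $g$. Near $J$ it is traction-free and satisfies
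$$
Lu=-\sum_{i,j}b_{ij}\,\partial_jg\,\mathbf e_i-f/a,\qquad b_{ij}=\psi'(g)S_{ij}(u).
$$
By B1, $u$ and $v^{ij}$ are bounded in $C^{s+1}$ near $J$, so $b_{ij}$ is bounded in $C^s$. By interpolation, $u|_J$ is holomorphic with values in $C^2(J)$. In particular, $\mathcal U$ is open.

Write $s=m+\alpha$ with an integer $m\ge2$ and $0<\alpha<1$. For smooth $g$, put
$$
Z=\partial_1^mu-\sum_{i,j}b_{ij}\,\partial_1^mv^{ij}.
$$
Then
$$
LZ=-\sum_{i,j}\big([\partial_1^m,b_{ij}]\partial_jg\big)\mathbf e_i-\partial_1^m(f/a)-\sum_{i,j}[L,b_{ij}]\,\partial_1^mv^{ij}.
$$
The right side contains at most $m$ derivatives of $g$ and $b_{ij}$, and at most $m+1$ of $v^{ij}$. It is thus bounded in $C^\alpha$. The traction of $Z$ consists of products of $\nabla b_{ij}$ and $\partial_1^mv^{ij}$, and is bounded in $C^{1+\alpha}$. By B1, $Z$ is bounded in $C^{2+\alpha}$ near $J$.

By (2.2), the only nonzero $b_{ij}$ on $J$ is $b=b_{11}=\gamma\psi'(g)$. Hence $\varrho=u''-bv''$ satisfies
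$$
\partial_1^{m-2}\varrho=Z-\sum_{j=1}^{m-2}\binom{m-2}{j}\,\partial_1^jb\;\partial_1^{m-j}v\quad\text{on }J.
$$
Every term is bounded in $C^{2+\alpha}$, so $\varrho$ is bounded in $C^s(J)$. This bound extends from smooth $g$ by density.

Near a point of $\mathcal U$, the function $b$ is bounded away from zero, and (3.1) gives
$$
(G_1,G_2)'=u''/b=v''+\varrho/b .
$$
Thus $(G_0,G_1,G_2)-(g,v')$ is bounded in $C^{s+1}(J)$. So is $z-(g,v')$, by the definition of the norm. Since $s+1>\nu+\frac12$, the map $R$ is locally bounded in $K$. Its point values and constants are holomorphic, and these functionals span a dense subspace of $K^*$. Hence $R$ is holomorphic with values in $K$.

Finally, every bounded linear $F:\mathcal X\to K$ satisfies $\|F\|_{HS(H,K)}^2=\int|F\theta|^2\mu(d\theta)$. This gives (4.2). ∎

#### 4.1.2 Nondegeneracy

Call $\theta\in\mathcal U$ *regular* if $I+DR(\theta)(A^*+\Xi)$ is invertible on $K$ for some bounded finite-rank $\Xi:K\to H\cap\ker A$.

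**Proposition 4.3.** *Under $\mu$, almost every point of $\mathcal U$ is regular.*

*Proof. Step 1: $DG(\theta):H\to K$ is onto when $g$ is smooth.* This operator is a compact perturbation of the surjection $A$, so its range is closed. Suppose that a nonzero functional annihilates it.

The derivative of $(g,u)|_J\mapsto G$ is an isomorphism between the corresponding spaces of smooth functions, with inverse obtained by linearising (3.1). We therefore obtain distributions $(\ell_0,\ell)\ne0$ supported in $J$ with
$$
\langle\ell_0,\dot g\rangle+\langle\ell,\dot u\rangle=0\quad\text{for all }\dot g\in C^\infty(\overline D), \tag{4.3}
$$
where $\dot u$ is the derivative of $u$ in the direction $\dot g$.

Let $u_F$ be the displacement under a load $F$ for the modulus $a$. Mollify $\ell$ along the edges, and let $Z_\delta$ be the displacement under the resulting traction $\ell_\delta$. Reciprocity gives $\langle F,Z_\delta\rangle=\langle\ell_\delta,u_F\rangle$. If $F$ is supported away from $J$, then B1 bounds every $C^t$ norm of $u_F$ near $J$ by the dual $H^1$ norm of $F$. Hence $Z_\delta$ converges in $H^1$ away from $J$. Its limit $Z$ solves the unloaded problem there and satisfies $\langle F,Z\rangle=\langle\ell,u_F\rangle$.

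For $\dot g\in C_c^\infty(D)$, identity (4.3) now reads $\int a\psi'(g)\dot g\,S(u):E(Z)=0$. Therefore
$$
S(u):E(Z)=0\quad\text{in }D. \tag{4.4}
$$

Choose an unloaded edge interval $J'$, disjoint from $J$, on which $\gamma\ne0$. Such an interval exists next to any window. Both $u$ and $Z$ are smooth up to $J'$. There, (2.2) and (4.4) give $E_{11}(Z)=0$. As $Z$ is traction-free, it follows that $E(Z)=0$ on $J'$. The normal derivative of (4.4) then gives $\partial_2E_{11}(Z)=0$. Consequently,
$$
\partial_1Z_1=0,\qquad \partial_1^2Z_2=2\partial_1E_{12}(Z)-\partial_2E_{11}(Z)=0\quad\text{on }J'.
$$
After subtracting a rigid motion, $Z$ has zero displacement and zero traction on $J'$. Extension by zero and B2 show that $Z$ is rigid in $D$. The clamps force $Z=0$, so $\langle\ell,u_F\rangle=0$ for all $F\in C_c^\infty(D)^2$.

The traces of these $u_F$ are dense in $C^\infty(J)^2$. Indeed, the edges are noncharacteristic. Borel's lemma therefore gives a smooth field $\tilde u$ supported near $J$, with any prescribed smooth trace on $J$ and zero traction, whose body force vanishes to infinite order on the edges. This body force is a $C^\infty(\overline D)$-limit of compactly supported ones, and B1 gives convergence of the traces.

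Thus $\ell=0$, and then $\ell_0=0$ by (4.3). This is a contradiction.

*Step 2: such points are regular.* The operator $T_0=I+DR(\theta)A^*$ is Fredholm of index zero. Step 1 shows that
$$
T_0K+DR(\theta)(H\cap\ker A)=K .
$$
Choose $\Xi$ to vanish on $(\ker T_0)^\perp$ and such that $DR(\theta)\Xi$ maps $\ker T_0$ isomorphically onto a complement of $T_0K$. Then $T_0+DR(\theta)\Xi$ is invertible.

*Step 3: almost every point is regular.* Each of the countably many components of $\mathcal U$ contains a point with smooth $g$. Take $\Xi$ for that point. By Lemma 4.2, the regularised determinant
$$
\theta\mapsto\det{}_2\big(I+DR(\theta)(A^*+\Xi)\big)
$$
is analytic on the component. It vanishes exactly where the operator is not invertible [19, Chapter 9], so it is not identically zero.

Fix a countable subset of $H$ that is dense in $\mathcal X$. At each zero, some derivative of the determinant is nonzero. That zero is therefore isolated on a line in one of the chosen directions. For a fixed direction, such zeros meet each line in a countable set. They form a $\mu$-null set, since the conditional laws on these lines are nondegenerate Gaussians. ∎

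#### 4.1.3 Information between past and future

Let $\zeta$ be standard normal in $K_h$. Write $\zeta_{\le i}$ for its constants and first $i$ grid values, and $\zeta_{>i}$ for the remaining values. Let $\imath_i$ be the logarithm of their joint density divided by the product of their marginal densities.

**Lemma 4.4.** *For $h\le\frac12$ and every $i$, we have $\mathbb E\,e^{\imath_i/2}\le h^{-C}$.*

*Proof.* We first bound the mutual information $I_i=\mathbb E\,\imath_i$. By independence of the edges and constants, and by data processing, it suffices to consider two adjacent blocks of one process (4.1) sampled on $h\mathbb Z$.

A fixed complex congruence maps $\operatorname{Re}\Sigma$ to the identity and diagonalises $i\operatorname{Im}\Sigma$. The information is therefore a sum of three terms $\frac12\log(D_mD_{m'}/D_{m+m'})$. The determinants belong to scalar symbols
$$
f_h(x)=h^{-1}\sum_{j\in\mathbb Z}f_0\big((x+2\pi j)/h\big),\qquad f_0(k)=(1+\rho\chi_0(k))\langle k\rangle^{-2\nu-1},
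$$
with constants $|\rho|<1$. Put $\phi=\log f_h$. For $|x|\le\pi$,
$$
f_h(x)\asymp h^{2\nu}(h+|x|)^{-2\nu-1},\qquad |\phi'(x)|\le C/(h+|x|).
$$
These bounds imply $\|\phi(\cdot+t)-\phi\|_{L^2}^2\le C\min(t^2/h,t)$. The first estimate follows from the derivative bound. For the second, use the derivative bound on $|x|>2t$ and the bound on $f_h$ elsewhere. Thus
$$
\sum_{j\ge1}j|\hat\phi_j|^2\lesssim\int_0^\pi\|\phi(\cdot+t)-\phi\|_{L^2}^2\,\frac{dt}{t^2}\lesssim\log(1/h).
$$
By B4, $I_i\le C\log(1/h)$.

Let $\rho_j$ be the canonical correlations of the two blocks. Then $I_i=-\frac12\sum_j\log(1-\rho_j^2)$ and
$$
\imath_i=I_i+\tfrac12\sum_j\rho_j(\xi_j^2-\tilde\xi_j^2)
$$
with independent standard normals $\xi_j,\tilde\xi_j$. Hence $\mathbb E\,e^{\imath_i/2}=e^{I_i/2}\prod_j(1-\rho_j^2/4)^{-1/2}\le e^{3I_i/2}$. ∎

### 4.2 Cost of the two-level sampler

#### 4.2.1 Main theorem

**Theorem 4.5.** *Assume A1–A3 and fix the signs in (2.3). There is $\beta<\infty$, depending only on the model, with the following property. For every $\varepsilon>0$ there are $M,T,N_\varepsilon,C_\varepsilon$ such that, for all $N\ge N_\varepsilon$ and $0<\sigma\le1$, the output law $\widehat\Pi^y$ of Algorithm 1, with a suitable $N_p\le C_\varepsilon(N/\sigma)^\beta$, satisfies*
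$$
\mathbb E\Big[\mathbf 1_{\mathcal U}(\theta)\,\big\|\widehat\Pi^y-\Pi^y\big\|_{TV}\Big]\le\varepsilon .
$$
*The expectation is over $\theta\sim\mu$ and $y\sim p(\cdot|\theta)$. In the cost model of Subsection 3.2, the algorithm uses at most $C_\varepsilon\log(N/\sigma)$ solves and $C_\varepsilon(N/\sigma)^\beta$ other operations.*

Since $\mathcal U$ is open, it has positive prior probability as soon as one smooth $g$ satisfies (2.3).

The proof rests on two properties, verified in Subsection 4.2.2. In both, $\delta>0$ is arbitrary.

**M1.** There are $M$, $N_0$ and $\Lambda\ge1$ such that $\mathbb P(\theta\in\mathcal U,\ W>\Lambda)\le\delta$ for all $N\ge N_0$ and $0<\sigma\le1$.

**M2.** With $N_p\le C_\delta n^{C}$ particles, the total variation distance $\operatorname{err}(y)$ between the filter output and $\Pi_0^y$ satisfies $\mathbb E_{\mathbb Q}\operatorname{err}(y)\le\delta$. The exponent $C$ does not depend on $\delta$.

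*Proof of Theorem 4.5.* Apply M1 with $\delta=\varepsilon/12<1$. Let $p(y)$ and $p_0(y)$ be the data densities under $\mathbb P$ and $\mathbb Q$. The density of $\mathbb P(\cdot|y)$ with respect to $\mathbb Q(\cdot|y)$ is $\overline W=Wp_0(y)/p(y)$. Put $\Lambda'=\Lambda/\delta$. Since $p_0(y)/p(y)$ has mean one under $\mathbb P$,
$$
\mathbb P(\theta\in\mathcal U,\ \overline W>\Lambda')\le2\delta .
$$

Next, $\mathbb E[\mathbf 1_{\mathcal U}(\theta)\Pi^y(\mathcal U^c)]$ is the least mean squared error for estimating $\mathbf 1_{\mathcal U}(\theta)$ from $y$. Local averages of the data converge in probability to $u|_J$ in $L^2(J)$, uniformly in $\sigma\le1$. The indicator is a Borel function of $u|_J$, so it can be approximated in mean square by bounded Lipschitz functions of $u|_J$. The least error is therefore at most $\delta$ for large $N$. With $b(y)=\mathbb P(\overline W>\Lambda'|y)$, we obtain
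$$
\mathbb E[\mathbf 1_{\mathcal U}(\theta)\,b(y)]\le3\delta .
$$

Suppose first that the coarse draws are exact. Couple the chain to a stationary copy using the same proposals and acceptance variables, as in [22]. The copy with the larger initial weight keeps the larger weight until its first acceptance, at which time the copies coalesce. Both initial weights are at most $\Lambda'$, except with probability at most $2b(y)$. A state of weight at most $\Lambda'$ accepts with probability at least $(1-b(y))/\Lambda'$. After $T$ steps, the total variation error is thus at most
$$
2b(y)+e^{-T(1-b(y))/\Lambda'}\le3b(y)+e^{-T/\Lambda'} .
$$
For $T=\lceil\Lambda'\log(1/\delta)\rceil$, its expectation on $\mathcal U$ is at most $10\delta$.

Using the particle filter adds at most $\min\{1,(T+1)\operatorname{err}(y)\}$. By M1, the expectation of this term on $\mathcal U$ is at most
$$
\delta+\Lambda(T+1)\,\mathbb E_{\mathbb Q}\operatorname{err}(y).
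$$
Applying M2 with tolerance $\delta/(\Lambda(T+1))$ makes this at most $2\delta$.

Each step runs (3.3) once for the proposal and $M$ times for its weight. The total number of solves is at most $(T+1)\big(4(M+1)\log_2(1/h)+1\big)$. The remaining work is at most $C_\varepsilon N_pn^C$. ∎

#### 4.2.2 Verification of M1 and M2

**Proposition 4.6.** *Property M1 holds.*

*Proof. Choice of a chart.* Let $\theta_*$ be regular. The inverse in the definition of regularity is the identity plus a compact operator. Since $P_h\to I$ strongly, our lists contain $\Xi$ and $\mathsf C$ with
$$
\|I-\mathsf C(I+DR(\theta_*)B)\|\le\tfrac14 .
$$
Choose a ball $\mathcal O'\subset\mathcal U$ about $\theta_*$ on which this norm is at most $\frac12$ and $R$, $DR$, $D^2R$ are bounded. Then choose $\rho\in(0,1]$, a listed $R_0$ and a smaller concentric open ball $\mathcal O$ such that
$$
\mathcal O+B\{w':|w'|\le\rho\}\subset\mathcal O',\qquad |R-R_0|\le\rho/2\ \text{ on }\mathcal O .
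$$

By Proposition 4.3 and separability, finitely many such balls $\mathcal O$ cover $\mathcal U$ up to probability $\delta/2$. Take $M$ large enough to include their charts. It suffices to bound $W$ in probability on each event $\{\theta\in\mathcal O\}$. The symbol $O_P$ below refers to $\mathbb P$ on this event, uniformly in $\sigma$ as $N\to\infty$.

Under $\mathbb P$ we have $\zeta=w+P_hR(\theta)+\tau\xi$, where $\xi$ is standard normal in $K_h$ and independent of $\theta$. Both $|w|$ and $|\xi|$ are $O_P(h^{-1/2})$. Keeping only the chosen chart in $\bar q$ gives
$$
W\le M\,\kappa(\theta)\cdot\frac{p(y|\theta)}{p_0(y|\zeta)}\cdot\frac{\varphi_1(w)}{\varphi_1(\zeta)}\cdot\frac{\varphi_\tau(\tau\xi)}{\varphi_\tau(w-\hat w)} . \tag{4.5}
$$
The factor $\kappa(\theta)$ is a fixed finite random variable. We treat the three ratios in turn.

*The likelihood ratio.* The grid values of $\zeta$ are those of $G(\theta)+\tau\xi$, and $\|\tau\xi\|_{C^1}\lesssim\tau|\xi|=O_P(h^{3/2})$. Comparing the three successive sums in (3.2) with the integrals in (3.1) shows that each predicted displacement has error $O_P(h)$. Let $\Delta$ be the difference of the two mean vectors, divided by $\sigma$. It is independent of $\eta$, and $|\Delta|=O_P(\sqrt N h/\sigma)=O_P(1)$. The logarithm of the ratio is therefore $\frac12|\Delta|^2+\langle\Delta,\eta\rangle=O_P(1)$.

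*The prior ratio.* Expanding $|\zeta|^2$ and using $\tau=h^2$ gives
$$
\log\frac{\varphi_1(w)}{\varphi_1(\zeta)}=\langle w,P_hR(\theta)\rangle+O_P(1). \tag{4.6}
$$

*The proposal ratio.* The operator $\mathsf C$ commutes with $P_h$. Hence the map in (3.3) is a $\frac12$-contraction on the ball of radius $\rho$ about $w$ in $K_h$. It moves $w$ by $\tau\mathsf C\xi$, and the starting point is $w+P_h(R(\theta)-R_0)+\tau\xi$. With probability tending to one, the ball is therefore invariant and contains the starting point. On this event, $\hat w$ is within $2\tau^2$ of the fixed point $w_*$, and $|w_*-w|\le2\tau|\mathsf C\xi|$.

Let $\mathsf E=P_hDR(\theta)B$, acting on $K_h$. Since $\|I-\mathsf C(I+\mathsf E)\|\le\frac12$, both factors are invertible and $\|(I+\mathsf E)^{-1}\|\le2\|\mathsf C\|$. Thus $P_hG(\vartheta+Bw_*)=\zeta$, and Taylor's formula gives
$$
\hat w-w=\tau(I+\mathsf E)^{-1}\xi+O_P(\tau^2/h).
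$$

Put $\mathsf F=(I+\mathsf E)^{-1}-I$. By (4.2), the Hilbert–Schmidt norms of $\mathsf E$ and $\mathsf F$ are bounded independently of $h$. The identity $\mathsf F=-\mathsf E+(I+\mathsf E)^{-1}\mathsf E^2$ then gives $\operatorname{tr}\mathsf F=-\operatorname{tr}\mathsf E+O(1)$. Given $\theta$, the variable $\langle\xi,\mathsf F\xi\rangle$ has mean $\operatorname{tr}\mathsf F$ and variance at most $2\|\mathsf F\|_{HS}^2$. Therefore
$$
\begin{aligned}
\log\frac{\varphi_\tau(\tau\xi)}{\varphi_\tau(w-\hat w)}
&=\langle\xi,\mathsf F\xi\rangle+\tfrac12|\mathsf F\xi|^2+O_P(\tau h^{-3/2})\\
&=-\operatorname{tr}\big(P_hDR(\theta)A^*P_h\big)+O_P(1).
\end{aligned}\tag{4.7}
$$
The last step uses that $\Xi$ has fixed finite rank.

*Cancellation.* It remains to bound the sum of the leading terms in (4.6) and (4.7). Let $\chi$ be a bounded Lipschitz function on $\mathcal X$, equal to one on $\mathcal O$ and supported in $\mathcal O'$. Condition on $\theta-A^*w$, and apply B3 to the vector field $w\mapsto\chi(\theta)P_hR(\theta)$.

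This field is bounded. Its derivative is $\chi P_hDR\,A^*P_h$ plus a bounded operator of rank one, so its Hilbert–Schmidt norm is bounded by (4.2). Hence
$$
\mathbb E\Big[\mathbf 1_{\mathcal O}(\theta)\Big(\langle w,P_hR(\theta)\rangle-\operatorname{tr}\big(P_hDR(\theta)A^*P_h\big)\Big)^2\Big]\le C
$$
uniformly in $h$. The right side of (4.5) is thus $O_P(1)$. ∎

**Proposition 4.7.** *Property M2 holds.*

*Proof.* We work under $\mathbb Q$. Let $y_i$ be the observations assigned to $t_i$, and put
$$
\Gamma_i=\frac{p_0(y_{\ge i}|\zeta_{\le i})}{p_0(y_{\ge i}|y_{<i})}.
$$

*Step 1: a polynomial bound on $\Gamma_i$.* The mean of $y_{\ge i}$ depends only on $\zeta_{>i}$ and on a state in $\mathbb R^{7+2r}$. This state consists of $(\zeta_i,\lambda_i,\omega_i,U_i)$ and the constants.

Since $z\in C^1(J)$ almost surely, there is an event $\mathcal E$ of probability at least $1-\delta/8$ on which the constants, grid values and difference quotients of $\zeta$ are bounded by $C_\delta$. On $\mathcal E$, the state is bounded by $C_\delta$. By (3.2), each predicted displacement is also $C_\delta$-Lipschitz under state perturbations of size at most one. There is therefore a fixed set $\mathcal N$ of at most $C_\delta n^{7+2r}$ states such that, on $\mathcal E$, one of them reproduces the mean of $y_{\ge i}$ within Euclidean distance $\sigma$.

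Let $\bar p(y_{\ge i}|\zeta_{>i})$ be the likelihood averaged over $\mathcal N$, and let $\bar p(y_{\ge i})$ be its average over the prior of $\zeta_{>i}$. Then
$$
\Gamma_i=
\frac{\bar p(y_{\ge i})}{p_0(y_{\ge i}|y_{<i})}\cdot
\frac{p_0(y_{\ge i}|\zeta_{\le i})\,\bar p(y_{\ge i}|\zeta_{>i})}{\bar p(y_{\ge i})\,p_0(y_{\ge i}|\zeta)\,e^{\imath_i}}\cdot
\frac{p_0(y_{\ge i}|\zeta)}{\bar p(y_{\ge i}|\zeta_{>i})}\cdot e^{\imath_i}.
$$
The first two factors each have expectation one, by direct integration. The third has expectation at most $e|\mathcal N|$ on $\mathcal E$, by the Gaussian likelihood-ratio formula. Lemma 4.4 controls the fourth. Markov's inequality and a union bound over $i\le d$ give $\Lambda_0\le C_\delta n^C$ such that
$$
\mathbb Q\Big(\max_i\Gamma_i>\Lambda_0\Big)\le\delta/4 . \tag{4.8}
$$

*Step 2: the particle error.* Fix $y$, and let $\mathcal G=\{\zeta:\max_i\Gamma_i\le\Lambda_0\}$. Let $\hat p_i$ be the product of the average particle weights through step $i$, with $\hat p_0=1$. It is an unbiased estimator of $p_0(y_{\le i})$ [20]. For a set $\mathcal A$ of paths, define
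$$
f_i(\zeta_{\le i})=\frac{\mathbb E_{\rm prior}[\mathbf 1_{\mathcal A}(\zeta)\,p_0(y_{\ge i}|\zeta)\mid\zeta_{\le i}]}{p_0(y)},\qquad
m_i=\frac{\hat p_{i-1}}{N_p}\sum_{j=1}^{N_p}f_i(\zeta^j_{\le i}),
$$
where $\zeta^j_{\le i}$ are the particles just after extension. By the resampling rule, $m_i$ is a martingale with $m_0=\Pi_0^y(\mathcal A)$.

For $\mathcal A=\mathcal G$ we have $f_i\le\Lambda_0/p_0(y_{<i})$. The conditional variance of $m_i$ is thus at most
$$
\frac{\Lambda_0}{N_p}\,\frac{\hat p_{i-1}}{p_0(y_{<i})}\,m_{i-1}.
$$
Cauchy–Schwarz gives $\mathbb E|m_i-m_{i-1}|\le\sqrt{\Lambda_0/N_p}$. For $\mathcal A=\mathcal G^c$, positivity gives $\mathbb E|m_d-m_0|\le2\Pi_0^y(\mathcal G^c)$. Adding the two cases,
$$
\mathbb E\Big|\frac{\hat p_d}{p_0(y)}-1\Big|\le d\sqrt{\Lambda_0/N_p}+2\Pi_0^y(\mathcal G^c). \tag{4.9}
$$

For general $\mathcal A$, the martingale identity reads
$$
\mathbb E\Big[\frac{\hat p_d}{p_0(y)}\,\mathbf 1_{\mathcal A}(\zeta^{\rm out})\Big]=\Pi_0^y(\mathcal A).
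$$
Hence (4.9) also bounds $\operatorname{err}(y)$. Take $N_p=\lceil4d^2\Lambda_0/\delta^2\rceil$, average over $y$, and use (4.8). ∎

## 5. Conclusion

For sensors on unloaded edge segments with nonvanishing strain, and for the priors in A2–A3, high-resolution data can be used without scaling the likelihood. At fixed accuracy, and on average over data from the model, a bounded number of two-level MCMC steps suffices. The growing information in the data is handled by a one-dimensional model at polynomial cost, while the elasticity problem is solved only $O(\log(N/\sigma))$ times.

The result is a complexity theorem, and we have not tested the method numerically. A practical version would compute its charts on a coarse mesh instead of enumerating them, and would need a finite element error analysis. The main open questions are an explicit bound on $C_\varepsilon$ and the treatment of windows containing a zero of the strain, where the coordinates (3.1) become singular.
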